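# Sharp limits of generative modeling over Barron space in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The FunDiff framework of Wang et al. learns a distribution over Barron functions on $[0,1]^d$ from $n$ sample functions with Wasserstein error $O(\sqrt{d\log d/\log n})$. No lower bound accompanies this guarantee. We determine the minimax error for the same class, with fully observed functions and $L^2$ ground metric, up to absolute constants for all $n\ge3$ and $d\ge1$. The guarantee can always be improved by a factor of order at least $\sqrt d$. For small $\varepsilon$ and $d\ge1/\varepsilon$, the sample size needed for accuracy $\varepsilon$ is $d^{\Theta(1/\varepsilon^2)}$. As $n$ grows, the risk passes through two transitions and settles at order $d^{-3/2}\sqrt{\log(ed)}\,(\log n)^{-1/2-2/d}$. These results follow from a formula for the $L^2$ metric entropy of spectral Barron balls on the cube, with frequencies measured in the $\ell_1$ norm. The formula holds for every smoothness $s>0$, with constants depending only on $s$. The hard examples use frequencies off the Fourier lattice, and we prove that lattice frequencies alone cannot give the sharp dependence on dimension.

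## Introduction

Generative models for scientific data must learn distributions whose samples are functions. Wang et al. [1] analyze this task by combining a function autoencoder with a generative model in a finite-dimensional latent space. They treat two function classes. For balls of a reproducing kernel Hilbert space with polynomial eigenvalue decay, their upper and lower bounds agree up to a power of $\log\log n$. For a Barron class in $d$ variables, they prove only the upper bound

$$
\mathbb E\,W_1(P,\widehat P)\lesssim\sqrt{\frac{d\log d}{\log n}}. \tag{1}
$$

Barron classes are used because their approximation rates do not deteriorate with dimension [2]. Yet (1) becomes informative only when $n$ is as large as $e^{cd\log d}$. This leads to the question studied here:

> *How many sample functions are needed to learn a distribution over Barron space, as a function of both accuracy and input dimension?*

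Wasserstein estimation is controlled by covering and packing numbers [3–5], so the difficulty is to measure the size of the Barron ball. Two extremes are understood. For fixed $d$ and smoothness $s$, the exponent $1/2+s/d$ is known from the approximation and entropy estimates of Siegel and Xu [6,7]. Ma and Yang [8] recently obtained the corresponding regression rate up to logarithms. These results do not identify the sharp dependence on $d$. At coarse accuracy in very high dimension, the dependence on $d$ is logarithmic, as shown by complexity bounds for $\ell_1$-constrained networks [9] and by the sinusoidal packings of Klusowski and Barron [10]. We know of no earlier estimate that is sharp jointly in accuracy and dimension.

We provide such an estimate. We determine the $L^2$ entropy numbers of the $\ell_1$ spectral Barron balls on the cube, up to constants depending only on the smoothness. From them we obtain the minimax Wasserstein risk, and hence the full extent to which (1) can be improved. We also show that the periodic Barron ball can have entropy numbers smaller by a power of $d$. The answer therefore cannot be read off from a Fourier series model.

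## Results

We first define the estimation problem and state its minimax risk. Two examples then make the formula explicit. Finally, we give the entropy theorem behind it and the consequence for function autoencoders. Notation is collected in Appendix S1.

### Distribution learning over Barron space

Let $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$.

**Definition 1 (Barron classes).** For $s>0$, the spectral Barron ball $\mathcal B_d^s$ is the closed convex hull in $L^2(\Omega)$ of the functions

$$
(1+|\omega|_1)^{-s}\cos(\omega\cdot x+b),\qquad \omega\in\mathbb R^d,\ b\in\mathbb R.
$$

The class considered in [1] is

$$
\mathcal F_d=\{f:\Omega\to\mathbb R:\ \|f\|_\infty\le1,\ \gamma(f)\le1\},\qquad
\gamma(f)=\inf\int|\omega|_1^2\,|\widehat F(\omega)|\,d\omega,
$$

where the infimum runs over extensions $F(x)=\int e^{i\omega\cdot x}\widehat F(\omega)\,d\omega$ of $f$ in $L^2(\mathbb R^d)$.

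We observe $n$ independent functions from an unknown distribution $P$ on a class $\mathcal G$. The minimax risk is

$$
\mathcal R_n(\mathcal G)=\inf_{\widehat P}\sup_P\ \mathbb E\,W_1(P,\widehat P).
$$

Here $W_1$ uses the $L^2$ distance, and $\widehat P$ may be any data-dependent distribution on $L^2(\Omega)$.

### Minimax risk in every dimension

The answer involves two quantities. The first is the polynomial degree needed to reach dimension $k\ge1$:

$$
m(k)=\min\{j\ge1:N_j\ge k\},\qquad N_j=\binom{d+j}{d}.
$$

The second measures the information carried by one frequency of size $r$ in our construction:

$$
H(r)=
\begin{cases}
r^2\log(ed/r^2), & 1\le r\le\sqrt d,\\
d\log(er^2/d), & \sqrt d\le r\le d,\\
d\log(ed), & r\ge d.
\end{cases}
$$

The function $H$ is nondecreasing, $H(r)/r^2$ is nonincreasing, and $H\ge1$. Put

$$
\psi(k)=\max_{r\in\mathbb N,\ r\ge m(k)}\ r^{-s}\min\Big\{1,\sqrt{H(r)/k}\Big\}. \tag{2}
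$$

For $s\ge1$, the maximum is attained at $r=m(k)$.

**Theorem 2 (Minimax risk over Barron space).** For every $s>0$, $d\ge1$ and $n\ge3$,

$$
\mathcal R_n(\mathcal B_d^s)\asymp_s\psi(\log n).
$$

With $s=2$, also $\mathcal R_n(\mathcal F_d)\asymp\psi(\log n)$, with absolute constants. The empirical distribution attains both rates.

*Proof.* See Appendix S3.4. ∎

**Illustrative example 1: The FunDiff class.** For $s=2$, the formula has three regimes.

**Corollary 3 (Sharp form of (1)).** Let $m=m(\log n)$. If $3\le n<3d$, then $\mathcal R_n(\mathcal F_d)\asymp1$. If $n\ge3d$, then

$$
\mathcal R_n(\mathcal F_d)\asymp
\begin{cases}
\dfrac1m\sqrt{\dfrac{\log(ed/m^2)}{\log n}}, & m\le\sqrt d,\\[3mm]
\dfrac1{m^2}\sqrt{\dfrac{d\log(em^2/d)}{\log n}}, & \sqrt d\le m\le d,\\[3mm]
\dfrac{\sqrt{\log(ed)}}{d^{3/2}\,(\log n)^{1/2+2/d}}, & m\ge d.
\end{cases}
$$

In all cases $\mathcal R_n(\mathcal F_d)\lesssim\sqrt{\log(ed)/\log n}$. Moreover, there is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge1/\varepsilon$, the least $n$ with $\mathcal R_n(\mathcal F_d)\le\varepsilon$ satisfies

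$$
\log n\asymp\varepsilon^{-2}\log d.
$$

*Proof.* See Appendix S3.5. ∎

Thus the sample complexity is polynomial in $d$ at fixed accuracy. In the last regime, for $d\ge2$, the bound (1) exceeds the minimax risk by a factor of order $d^2(\log n)^{2/d}$.

**Illustrative example 2: First-order smoothness.** Barron's original condition [2] corresponds to $s=1$. If $n\ge3d$ and $m\le\sqrt d$, Theorem 2 gives

$$
\mathcal R_n(\mathcal B_d^1)\asymp\sqrt{\frac{\log(ed/m^2)}{\log n}}.
$$

The improvement over $(\log n)^{-1/2}$ promised by the fixed-dimensional theory therefore begins only once $\log\log n$ is of order $\sqrt d\log d$. For $s<1$, $\log n\ge d$ and $m\le\sqrt d$, the maximum in (2) is attained up to constants at $r=\lfloor\sqrt d\rfloor$. The risk is then of order $d^{(1-s)/2}/\sqrt{\log n}$. In this range, $s=1$ separates logarithmic from polynomial dependence on $d$.

### Metric entropy of the Barron ball

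Let $\varepsilon_k(\mathcal G)$ be the infimum of the radii for which $\mathcal G$ can be covered by at most $e^k$ closed $L^2$ balls.

**Theorem 4 (Entropy with dimension-free constants).** For every $s>0$, $d\ge1$ and real $k\ge1$,

$$
\varepsilon_k(\mathcal B_d^s)\asymp_s\psi(k).
$$

*Proof.* The lower bound is in Appendix S3.1 and the upper bound in Appendix S3.2. ∎

Let $\mathcal B_{d,\mathrm{per}}^s$ be defined like $\mathcal B_d^s$, but with $\omega$ restricted to $2\pi\mathbb Z^d$.

**Proposition 5 (Lattice frequencies are insufficient).** For $s\ge1$, $d\ge1$ and $k\ge1$,

$$
\varepsilon_k(\mathcal B_{d,\mathrm{per}}^s)\lesssim_s m(k)^{1/2-s}\sqrt{\log(ed)/k}.
$$

At $k=N_{\lfloor\sqrt d\rfloor}$, the ratio $\varepsilon_k(\mathcal B_d^s)/\varepsilon_k(\mathcal B_{d,\mathrm{per}}^s)$ is therefore at least $c_s\,d^{1/4}/\sqrt{\log(ed)}$.

*Proof.* See Appendix S3.5. ∎

### Consequence for function autoencoders

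For an encoder $\mathcal E$, a decoder $\mathcal D$ and an estimate $\widehat p$ of the latent law $p$, the analysis in [1] uses

$$
W_1(P,\mathcal D_\sharp\widehat p)\le\mathbb E_{f\sim P}\|f-\mathcal D\mathcal Ef\|+\operatorname{Lip}(\mathcal D)\,W_1(p,\widehat p). \tag{3}
$$

By Theorem 2, no choice of architecture or latent model beats $\psi(\log n)$ in the worst case.

The decomposition (3) can attain this rate. Take the partition into at most $\sqrt n$ cells from Appendix S3.4. Encode the cells by points of $[0,1]^3$ at mutual distance at least $cn^{-1/6}$, and decode each point as a member of its cell. Kirszbraun's theorem extends this decoder with Lipschitz constant $O(n^{1/6})$. The latent empirical measure has risk $O(n^{-1/3})$ [11]. The expectation of (3) is then at most $C_s\psi(\log n)+Cn^{-1/6}\lesssim_s\psi(\log n)$. Hence the loss in (1) is not inherent in (3).

**Related work.** The passage from entropy to Wasserstein risk is standard [3–5]. For $r\le d$, the function $H$ is the entropy profile of the $\ell_1$ ball in Euclidean distance, determined by Schütt [12]. Building a packing from codes whose letters form a smaller packing is familiar from vector-valued sequence spaces [13]. Our covering lemma combines Maurey's sampling method [14] with Sudakov's inequality, in the tradition of entropy bounds for convex hulls [15]. Grouping nearby dictionary elements appears in Makovoz's work [16], and our last covering step is a variant of the argument behind Carl's inequality [17]. The new parts are the matching estimates uniform in $d$ and the off-lattice construction that attains them.

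## Discussion

Theorem 2 settles the order of the Barron-space problem in [1]. The exponential dependence of the sample size on $d$ can be removed, while the logarithmic convergence in $n$ cannot. The factor $\sqrt{d\log d}$ in (1) does appear in the true risk once $m\ge d$, but there it is multiplied by $m^{-2}$.

The results concern worst-case distributions of fully observed functions. The constants are not optimized, and the optimal autoencoder above is a statistical construction with a discontinuous encoder. Faster rates require assumptions on the distribution beyond its support lying in a Barron ball. Which physical constraints supply such assumptions is a natural next question.

## Methods

**Hard examples.** We average $q$ waves with frequencies $\nu_i+\theta_i$. The *carriers* $\nu_i$ are fixed lattice frequencies. The *offsets* $\theta_i$ carry about $H(r)$ units of information each. Although there are many possible offsets, their waves all lie near one polynomial space. Sparse random carriers make the modulated copies of this space nearly orthogonal, apart from an exceptional subspace too small to hide the information. This yields $e^{cqH(r)}$ functions at mutual distance at least $c_sr^{-s}/\sqrt q$.

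**Covering.** We first project away the polynomials of degree below $m(k)$. We then divide frequency space into cells of Euclidean radius one. Random sampling selects a few cells, and a Gaussian width bound pays for the positions within them. A recursion restores the polynomial part without a logarithmic loss.

## S1 Notations

Constants $c,C>0$ are absolute, and $c_s,C_s$ depend only on $s$. The same convention applies to $\lesssim$ and $\asymp$. We write $B_1,B_2$ for the unit balls of $|\cdot|_1,|\cdot|_2$ in $\mathbb R^d$, and $e_\omega(x)=e^{i\omega\cdot x}$.

Translation changes only phases, so from now on $\Omega=[-\frac12,\frac12]^d$. Then

$$
|\omega\cdot x|\le|\omega|_1/2,\qquad \|e_\omega-e_{\omega'}\|\le|\omega-\omega'|_2/\sqrt{12}. \tag{S1}
$$

Let $\mathcal K$ be the closed convex hull of the functions $z(1+|\omega|_1)^{-s}e_\omega$ with $z\in\mathbb C$, $|z|=1$. It contains $\mathcal B_d^s$, and the real and imaginary parts of its elements belong to $\mathcal B_d^s$. Therefore

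$$
\varepsilon_{2k}(\mathcal K)/\sqrt2\le\varepsilon_k(\mathcal B_d^s)\le\varepsilon_k(\mathcal K). \tag{S2}
$$

For a bounded subset $T$ of a real Hilbert space, $w(T)=\mathbb E\sup_{t\in T}G(t)$ is its Gaussian width, where $G$ is the isonormal process. For this purpose, complex $L^2$ is regarded as a real Hilbert space.

## S2 Preliminaries

We use the following standard facts about Gaussian width [18].

- Width is additive under Minkowski sums and unchanged by taking convex hulls.
- A set of $M$ vectors of norm at most one has width at most $\sqrt{2\log M}$.
- An $L$-Lipschitz map increases width by at most a factor $L$ (Sudakov–Fernique).
- A set $T$ is covered by at most $\exp(Cw(T)^2/\varepsilon^2)$ balls of radius $\varepsilon$ (Sudakov).

We also use the Gilbert–Varshamov bound. Over an alphabet of size $Q$, there are at least $(Q/4)^{t/2}$ words of length $t$ at mutual Hamming distance at least $t/2$. Indeed, each greedy choice excludes at most $2^tQ^{t/2}$ words.

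**Lemma S1 (Counting).**

(a) The function $\psi$ is nonincreasing, $\psi(1)=1$, and for $\lambda,k\ge1$,

$$
m(\lambda k)\le2\lambda m(k),\qquad \psi(\lambda k)\ge2^{-s}\lambda^{-s-1/2}\psi(k). \tag{S3}
$$

(b) With $m=m(k)$, we have $(m/d)^d\le N_{m-1}\le k$.

(c) For integers $1\le\rho\le d$, $j\ge\rho$ and $K\ge1$,

$$
N_\rho\ge2^\rho,\qquad N_{K\rho}\le N_\rho^K,\qquad N_{2j}\ge N_jN_\rho^{1/4}.
$$

*Proof.* We use $N_j=\prod_{i=1}^d(1+j/i)$.

(a) The ratio $N_j/(j+1)$ is nondecreasing. Hence $j=\lceil\lambda(m(k)+1)\rceil-1\le2\lambda m(k)$ satisfies $N_j\ge\lambda k$. If $r$ attains the maximum in $\psi(k)$, use $\lfloor2\lambda r\rfloor$ in $\psi(\lambda k)$. The other assertions follow from the definition.

(b) Minimality of $m$ and $N_0=1$ give $N_{m-1}\le k$. Each factor of $N_{m-1}$ is at least $m/d$.

(c) The first $\rho$ factors of $N_\rho$ are at least two, and the second claim is Bernoulli's inequality. For the third,

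$$
N_{2j}/N_j\ge\prod_{i=1}^d y_i,\qquad y_i=1+\frac{\rho}{i+\rho}.
$$

For $i\le\rho$ we have $y_i\ge3/2$, while $\prod_{i\le\rho}(1+\rho/i)=\binom{2\rho}{\rho}\le(3/2)^{4\rho}$. For $i>\rho$ we have $1+\rho/i\le y_i^2$. Thus $N_\rho\le\prod_i y_i^4$. ∎

**Lemma S2 (Frequency geometry).** Let $r\ge1$ be an integer and $\rho=\min(r,d)$.

(a) The set $rB_1$ is covered by $M(r)$ Euclidean unit balls centered in $rB_1$, where $\log M(r)\le CH(r)$ for $r\le d$, and $M(r)\le(3er)^d$ for $r\ge d$.

(b) We have $w(rB_1\cap B_2)\le C\sqrt{H(r)}$.

(c) There is $\Theta\subset\rho B_1$ with $|\Theta|\ge\max\{16,e^{H(r)/4}\}$ such that $\|e_\theta\pm e_{\theta'}\|\ge c_0$ for distinct $\theta,\theta'\in\Theta$. Here $c_0\in(0,1)$ is absolute.

*Proof.* (a) Suppose $r\le\sqrt d$. Each point of $rB_1$ is the mean of a random vector taking values in the origin and the $2d$ vertices. The average of $r^2$ independent copies has mean squared error at most one. There are at most $\binom{2d+r^2}{r^2}\le(3ed/r^2)^{r^2}$ such averages.

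If $r\ge\sqrt d$, then $B_2\subset rB_1$. A maximal $1$-separated subset of $rB_1$ therefore has at most $(3r)^d\operatorname{vol}(B_1)/\operatorname{vol}(B_2)\le(3er/\sqrt d)^d$ points.

(b) For $r\ge\sqrt d$, use $w(B_2)\le\sqrt d$. Otherwise, for $\theta\in rB_1\cap B_2$, a standard Gaussian vector $g$ and $t\ge0$,

$$
g\cdot\theta\le tr+\Big(\sum_i(|g_i|-t)_+^2\Big)^{1/2}.
$$

Use $\mathbb E(|g_i|-t)_+^2\le e^{-t^2/2}$ and choose $t^2=2\log(d/r^2)$.

(c) Set

$$
t=\min(\rho^2,d),\qquad \ell=\lfloor d/t\rfloor,\qquad b=2^{10}\lfloor\rho/\sqrt t\rfloor,\qquad a=2^{-10}/\sqrt t.
$$

Take as alphabet the $\ell b$ vectors in $\mathbb R^\ell$ having exactly one nonzero entry, with value in $\{a,2a,\dots,ba\}$. Let $\Theta$ be a Gilbert–Varshamov code of length $t$, with words concatenated and padded by zeros to lie in $\mathbb R^d$.

All entries lie in $[0,\rho/t]\subset[0,1]$, and $|\theta|_1\le\rho$. Distinct words satisfy $|\theta-\theta'|_2^2\ge a^2t/2=2^{-21}$. Considering $\rho^2\le d$ and $\rho^2>d$ separately gives

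$$
|\Theta|\ge\big(256\,\ell\lfloor\rho/\sqrt t\rfloor\big)^{t/2}\ge\max\{16,e^{H(r)/4}\}.
$$

Finally, $\langle e_\theta,e_{\theta'}\rangle=\prod_i\operatorname{sinc}((\theta_i-\theta_i')/2)$, where $\operatorname{sinc}y=\sin y/y$. Since $0<\operatorname{sinc}y\le e^{-y^2/6}$ for $|y|<\pi$, this product lies in $[0,\exp(-2^{-21}/24)]$. The separation follows. ∎

## S3 Theoretical proofs

### S3.1 Lower bound in Theorem 4

Fix $k\ge1$ and an integer $r\ge m(k)$. Let $\rho$ and $\Theta$ be as in Lemma S2, and put

$$
q=\lceil k/H(r)\rceil\le N_r.
$$

We construct at least $e^{k/32}$ elements of $\mathcal K$ at mutual distance at least $c_sr^{-s}/\sqrt q$.

**Step 1: Approximate the offset waves by polynomials.**

Fix the absolute constants $\eta=c_0/100$ and $K=\lceil e/(2\eta)\rceil$, and let $p=K\rho$. Let $V$ be the space of complex polynomials of degree at most $p$, with the $L^2$ norm. By (S1), the degree-$p$ Taylor polynomial $u_\theta\in V$ of $e_\theta$ satisfies

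$$
\|e_\theta-u_\theta\|\le\frac{(\rho/2)^{p+1}}{(p+1)!}\le\eta\qquad(\theta\in\Theta). \tag{S4}
$$

The space $V$ has dimension $N_p$. Its orthonormal tensor Legendre basis $(L_\alpha)$ satisfies $\|L_\alpha\|_\infty^2=\prod_i(2\alpha_i+1)\le3^p$.

**Step 2: Choose the carriers.**

Fix an absolute $\kappa\in(0,1)$ with $(1+24/c_0)^{4\kappa}\le\sqrt2$. By Lemma S1(c),

$$
N_p^2\,3^p/\kappa\le N_\rho^{\,4K+\log_2(1/\kappa)}.
$$

Applying the last inequality of that lemma an absolute number of times gives an integer $R\le Cr$ with

$$
N_R\ge N_rN_p^2\,3^p/\kappa. \tag{S5}
$$

Draw $\nu_1,\dots,\nu_q$ independently and uniformly from the $N_R$ frequencies $2\pi\alpha$ with $\alpha\in\mathbb N_0^d$ and $|\alpha|_1\le R$. On the orthogonal sum $V^q$, define

$$
J(v_1,\dots,v_q)=\sum_{i=1}^q e_{\nu_i}v_i.
$$

Then $J^*J=I+Z$, where $Z$ is Hermitian with zero diagonal blocks. Its other entries have the form $\int L_\alpha L_\beta\,e_{\nu_i-\nu_j}$ with $i\ne j$. Conditionally on $\nu_j$, Bessel's inequality bounds the mean square of such an entry by $\|L_\alpha L_\beta\|^2/N_R\le3^p/N_R$. By (S5),

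$$
\mathbb E\|Z\|_{\mathrm{HS}}^2\le q^2N_p^2\,3^p/N_R\le\kappa q.
$$

Fix carriers for which $\|Z\|_{\mathrm{HS}}^2\le\kappa q$. Let $U$ be spanned by the eigenvectors of $Z$ with eigenvalue below $-3/4$. Its real dimension is at most $4\kappa q$. Writing $\Pi$ for orthogonal projections, we have

$$
\|Jv\|\ge\tfrac12\|\Pi_{U^\perp}v\|\qquad(v\in V^q). \tag{S6}
$$

**Step 3: Write a code in the offsets.**

Choose $\mathcal C\subset\Theta^q$ with mutual Hamming distance at least $q/2$ and

$$
|\mathcal C|\ge(|\Theta|/4)^{q/2}\ge|\Theta|^{q/4}\ge2^q.
$$

For a word $\boldsymbol\theta=(\theta_1,\dots,\theta_q)$ and signs $\zeta_i\in\{\pm1\}$, put

$$
F_{\boldsymbol\theta}=\sum_{i=1}^q\zeta_i\,e_{\nu_i+\theta_i},\qquad v_{\boldsymbol\theta}=(\zeta_iu_{\theta_i})_{i\le q}.
$$

By (S4), the average of $\|F_{\boldsymbol\theta}-Jv_{\boldsymbol\theta}\|^2$ over the signs is at most $q\eta^2$. For each word, fix signs such that

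$$
\|F_{\boldsymbol\theta}-Jv_{\boldsymbol\theta}\|\le\eta\sqrt q. \tag{S7}
$$

Lemma S2(c) applies to either relative sign. Hence $\|v_{\boldsymbol\theta}\|\le2\sqrt q$, and distinct words satisfy

$$
\|v_{\boldsymbol\theta}-v_{\boldsymbol\theta'}\|\ge(c_0-2\eta)\sqrt{q/2}\ge\tfrac23c_0\sqrt q.
$$

**Step 4: Remove the exceptional subspace.**

By the volume bound, the ball of radius $2\sqrt q$ in $U$ splits into at most $(1+24/c_0)^{4\kappa q}\le2^{q/2}$ sets of diameter at most $c_0\sqrt q/3$. The projections $\Pi_Uv_{\boldsymbol\theta}$ therefore lie in a single such set for all words of a subcode $\mathcal C'$ with

$$
|\mathcal C'|\ge|\mathcal C|^{1/2}\ge e^{qH(r)/32}\ge e^{k/32}.
$$

For distinct words of $\mathcal C'$, we have $\|\Pi_{U^\perp}(v_{\boldsymbol\theta}-v_{\boldsymbol\theta'})\|\ge c_0\sqrt q/3$. Then (S6) and (S7) give

$$
\|F_{\boldsymbol\theta}-F_{\boldsymbol\theta'}\|\ge(c_0/6-2\eta)\sqrt q\ge c_0\sqrt q/8.
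$$

The functions $q^{-1}(1+2\pi R+\rho)^{-s}F_{\boldsymbol\theta}$ belong to $\mathcal K$. Their mutual distances are at least

$$
c_sr^{-s}/\sqrt q\gtrsim_s r^{-s}\min\{1,\sqrt{H(r)/k}\}.
$$

Now apply the construction with $64k$ in place of $k$, choosing $r$ to attain $\psi(64k)$. It produces more than $e^k$ separated points, so $\varepsilon_k(\mathcal K)\gtrsim_s\psi(64k)$. Equations (S2) and (S3) finish the proof. ∎

### S3.2 Upper bound in Theorem 4

**Step 1: A covering lemma for convex hulls.**

**Lemma S3.** Let $(T_i)$ be a countable family of nonempty subsets of a real Hilbert space, with $\|t\|\le\sigma_i$ on $T_i$ and $\sigma_i>0$. Suppose that $k\ge1$, $b_i\ge1$ and

$$
\sum_ie^{-b_i}\le k,\qquad w(T_i)\le A,\qquad \sigma_i\sqrt{b_i}\le A.
$$

Then the closed convex hull of $\bigcup_iT_i$ is covered by at most $e^{Ck}$ balls of radius $3A/\sqrt k$.

*Proof.* Put $\delta=A/\sqrt k$. Consider a finite convex combination $f=\sum_i\lambda_if_i$ with $f_i\in\operatorname{conv}T_i$. Let $n_i$ be independent Poisson variables of means $\lambda_i\sigma_i^2/\delta^2$, and set

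$$
\widetilde f=\sum_i\frac{n_i\delta^2}{\sigma_i^2}f_i\ \in\ S_{\mathbf n}:=\sum_i\frac{n_i\delta^2}{\sigma_i^2}\operatorname{conv}T_i.
$$

Then

$$
\mathbb E\|f-\widetilde f\|^2\le\delta^2,\qquad \mathbb E\sum_in_ib_i\le k,\qquad \mathbb E\,w(S_{\mathbf n})\le A.
$$

By Markov's inequality, some outcome satisfies $\|f-\widetilde f\|\le2\delta$, $\sum_in_ib_i\le4k$ and $w(S_{\mathbf n})\le4A$.

The number of nonnegative integer sequences with $\sum_in_ib_i\le4k$ is at most

$$
e^{4k}\prod_i(1-e^{-b_i})^{-1}\le e^{6k}.
$$

By Sudakov's inequality, each corresponding set of width at most $4A$ is covered by $e^{Ck}$ balls of radius $\delta$. Enlarging these balls to radius $3\delta$ covers the convex hull. Their union is closed, so it also covers the closure. ∎

**Step 2: Cover the part of high degree.**

Let $m=m(k)$. Let $\Pi$ project onto the polynomials of degree less than $m$, and put $\Pi^\perp=I-\Pi$. We claim that

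$$
\Pi^\perp\mathcal K\text{ is covered by at most }e^{Ck}\text{ balls of radius }C_s\psi(k). \tag{S8}
$$

We group the atoms $z(1+|\omega|_1)^{-s}\Pi^\perp e_\omega$ by frequency.

*Low frequencies.* Let $T_*$ consist of the atoms with $|\omega|_1\le m/4$. The projection removes the Taylor terms of degree below $m$, so

$$
T_*\subset\sum_{l\ge m}\frac{(m/8)^l}{l!}\operatorname{conv}\{z\,\Pi^\perp(2x)^\alpha:\ |z|\le1,\ |\alpha|_1=l\}.
$$

The $l$th coefficient is at most $(e/8)^l$. There are at most $d^l$ monomials of degree $l$, each of norm at most one. The $l$th convex hull thus has width at most $C\sqrt{l\log(ed)}$. It follows that $T_*$ has radius at most $C2^{-m}$ and

$$
w(T_*)\le C2^{-m}\sqrt{\log(ed)}\le C_sm^{-s}\sqrt{H(m)}. \tag{S9}
$$

Assign to $T_*$ the weight $b_*=1$.

*Higher frequencies.* Put $r_j=2^jm$ and $M_j=M(r_j)$ for $j\ge0$. Using Lemma S2(a), cover the shell $r_j/4<|\omega|_1\le r_j$ by at most $M_j$ cells, each contained in a translate of $2r_jB_1\cap B_2$. The atoms of one cell form a set $T$ of radius at most $\sigma_j=(r_j/4)^{-s}$.

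By (S1), the map $(z,\omega)\mapsto z\Pi^\perp e_\omega$ is $C$-Lipschitz on $\{|z|\le1\}\times\mathbb R^d$. Sudakov–Fernique and Lemma S2(b) give

$$
w(T)\le C\sigma_j\sqrt{H(r_j)}. \tag{S10}
$$

Assign to each cell of shell $j$ the weight

$$
b_j=1+j+\log_+(M_j/k).
$$

The sum of $e^{-b}$ over all cells and $T_*$ is at most $k/(e-1)+e^{-1}\le k$.

*Applying Lemma S3.* If $H(m)>k$, every atom has norm at most $C_sm^{-s}\le C_s\psi(k)$, and (S8) is immediate. Assume therefore that $H(m)\le k$.

Discard the shells with $H(r_j)>k$. Their atoms have norm at most $4^s\psi(k)$, and the remaining convex hull contains zero. Discarding them thus costs at most $4^s\psi(k)$ in the covering radius. For the rest we use

$$
r^{-s}\sqrt{H(r)}\le\sqrt k\,\psi(k)\qquad\text{for integers }r\ge m\text{ with }H(r)\le k. \tag{S11}
$$

By (S9)–(S11), all remaining widths are at most $C_s\sqrt k\,\psi(k)$, as is the radius of $T_*$. It remains to bound $\sigma_j\sqrt{b_j}$.

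First, $\sigma_j\sqrt{1+j}\le C_sm^{-s}$. Next, if $r_j\le d$, then $\log_+(M_j/k)\le CH(r_j)$. If $r_j>d$, put $\bar r=\max(m,d)\le r_j$. Lemma S1(b) and $k\ge1$ give $k\ge(\bar r/d)^d$, whence

$$
\log_+(M_j/k)\le d\log(3ed\,r_j/\bar r).
$$

Since $H(\bar r)=d\log(ed)$, this implies

$$
\sigma_j\sqrt{\log_+(M_j/k)}\le C_s\,\bar r^{-s}\sqrt{H(\bar r)}.
$$

In each case (S11) applies. Lemma S3 with $A=C_s\sqrt k\,\psi(k)$ proves (S8).

**Step 3: Restore the polynomial part.**

Write $\varepsilon_k=\varepsilon_k(\mathcal K)$, which is positive by Appendix S3.1. The range of $\Pi$ has real dimension $2N_{m-1}\le2k$.

Cover $\mathcal K$ by at most $e^k$ balls of radius $2\varepsilon_k$. For $0<\delta<1$, the image of each ball under $\Pi$ is covered by at most $(3/\delta)^{2k}$ balls of radius $2\delta\varepsilon_k$. Combining this with (S8) and $\mathcal K\subset\Pi\mathcal K+\Pi^\perp\mathcal K$ gives

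$$
\varepsilon_{\lambda k}\le2\delta\varepsilon_k+C_s\psi(k),\qquad \lambda=1+C+2\log(3/\delta).
$$

Choose $\delta$, depending only on $s$, so that $2^{s+1}\delta\lambda^{s+1/2}\le1/2$. By (S3),

$$
\frac{\varepsilon_{\lambda k}}{\psi(\lambda k)}\le\frac12\,\frac{\varepsilon_k}{\psi(k)}+C_s.
$$

Since $\varepsilon_1\le1=\psi(1)$, the ratio is bounded by a constant depending only on $s$ at $k=1,\lambda,\lambda^2,\dots$. Monotonicity and (S3) extend the bound to all $k\ge1$. Equation (S2) completes the proof. ∎

### S3.3 Comparison with the FunDiff class

**Lemma S4.** We have $\mathcal B_d^2\subset\overline{\mathcal F_d}\subset C\mathcal B_d^2$. In particular, $\varepsilon_k(\mathcal F_d)\asymp\varepsilon_k(\mathcal B_d^2)$.

*Proof.* Multiply an atom of $\mathcal B_d^2$ by $e^{-t|x|_2^2}$. The product is in $L^2(\mathbb R^d)$ and is bounded by one. For a standard Gaussian vector $g$, its value of $\gamma$ is at most

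$$
(1+|\omega|_1)^{-2}\,\mathbb E|\omega+\sqrt{2t}\,g|_1^2,
$$

which is less than one for small $t$. Letting $t\to0$ and using convexity of $\mathcal F_d$ proves the first inclusion.

For the second, we use the following observation. If $|u|_1=1$ and a real function $h$ has derivatives of orders $0,\dots,4$ bounded by two on $[-2,2]$, then

$$
h(u\cdot x)\in C\mathcal B_d^2. \tag{S12}
$$

Indeed, multiply $h$ by a fixed smooth cutoff supported in $(-2,2)$ and equal to one on $[-1,1]$. The Fourier transform of the product is bounded by $C(1+|\xi|)^{-4}$, and Fourier inversion gives (S12).

Now take $f\in\mathcal F_d$ and an extension with $\int|\omega|_1^2|\widehat F|\le2$. Since $\widehat F\in L^2$, it is integrable near zero, and hence on $\mathbb R^d$. Taking real parts, write

$$
f(x)=\int\cos(\omega\cdot x+b(\omega))\,|\widehat F(\omega)|\,d\omega.
$$

The part with $|\omega|_1>1$ belongs to $8\mathcal B_d^2$. For $0<t=|\omega|_1\le1$, apply (S12) with $u=\omega/t$ and

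$$
h(y)=t^{-2}\big(\cos(ty+b)-\cos b+ty\sin b\big).
$$

After integration, this gives $f=f_1+a+v\cdot x$ with $f_1\in C\mathcal B_d^2$. Both $f$ and $f_1$ are bounded by absolute constants on the cube, so $|a|+|v|_1\le C$. Applying (S12) to $h(y)=1$ and $h(y)=y$ places the affine part in $C\mathcal B_d^2$ as well. ∎

### S3.4 Proof of Theorem 2

Let $\mathcal G$ be $\mathcal B_d^s$, or $\mathcal F_d$ with $s=2$. Its diameter is at most two. Theorem 4 and Lemma S4 give $\varepsilon_k(\mathcal G)\asymp_s\psi(k)$.

**Step 1: Upper bound.**

For $n<8$, use the diameter bound and (S3). Otherwise put $k=\frac12\log n$, and partition $\mathcal G$ into at most $\sqrt n$ Borel cells of diameter at most $4\varepsilon_k(\mathcal G)$. Couple $P$ with the empirical measure $P_n$ inside the cells as far as possible. This gives

$$
\mathbb E\,W_1(P,P_n)\le4\varepsilon_k(\mathcal G)+\sum_{\text{cells }S}\mathbb E|P(S)-P_n(S)|\le4\varepsilon_k(\mathcal G)+n^{-1/4}.
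$$

By (S3), $\psi(k)\lesssim_s\psi(\log n)$ and $\psi(\log n)\ge2^{-s}(\log n)^{-s-1/2}$. Both terms are therefore at most $C_s\psi(\log n)$.

**Step 2: Lower bound.**

Put $\delta=\frac12\varepsilon_{\log(8n)}(\mathcal G)\gtrsim_s\psi(\log n)$. The class contains $8n$ functions at mutual distance at least $\delta$, since otherwise a maximal separated set would give too small a cover. Divide them into $2n$ groups of four. Choose one function uniformly and independently from each group, and let $P$ be uniform on the chosen functions.

The open balls $S_f$ of radius $\delta/2$ about the $8n$ functions are disjoint. Every estimator satisfies

$$
W_1(P,\widehat P)\ge\frac\delta2\sum_{f\text{ chosen}}\Big(\frac1{2n}-\widehat P(S_f)\Big)_+.
$$

At least $n$ groups are absent from the sample. Given the sample, the choices in these groups remain uniform. Their contribution to the conditional expectation of the sum is thus at least $\frac12-\frac14$. The Bayes risk, and hence the minimax risk, is at least $\delta/8$. ∎

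### S3.5 Proofs of Corollary 3 and Proposition 5

**Proof of Corollary 3.** Put $k=\log n$. By Theorem 2,

$$
\mathcal R_n(\mathcal F_d)\asymp m^{-2}\min\{1,\sqrt{H(m)/k}\}.
$$

The uniform upper bound follows from $H(m)\le m^2\log(ed)$. If $3\le n<3d$, then $m=1$ and $k\lesssim H(1)$, so the risk is of order one.

If $n\ge3d$, then $H(m)\le4k$. For $m\le2$, this follows from $k\ge\log(ed)$. For $m\ge3$, it follows from $k\ge N_2\ge d^2/2$ and $H(m)\le d^2$. The minimum can therefore be dropped. When $m\ge d$, we also have

$$
(m/d)^d\le k\le N_m\le(2em/d)^d,
$$

so $m\asymp dk^{1/d}$. These observations give the three regimes.

The upper bound on the sample size follows from the uniform bound. For the lower bound, take $\varepsilon_0\le1/24$, so that $d\ge24$ and $N_4\ge d^3$. Whenever $n\ge3d$ and $\log n\le d^3$, we then have $m\le4$ and

$$
\mathcal R_n(\mathcal F_d)\ge c\sqrt{\log d/\log n}.
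$$

Take $n=\lfloor d^{c'/\varepsilon^2}\rfloor$ with $0<c'<\min(1,c^2)$. Both conditions on $n$ hold if $\varepsilon_0$ is small enough, and the risk exceeds $\varepsilon$. Monotonicity of the minimax risk in $n$ completes the proof. ∎

**Proof of Proposition 5.** Repeat Appendix S3.2 for the periodic class, with one cell for each lattice frequency and no discarded shells. Now $M_j\le(2d+1)^{r_j}$, each cell has width at most $C\sigma_j$, and $b_j\le Cr_j\log(ed)$. The first bound in (S9) is unchanged. Since $s\ge1$, Lemma S3 applies with

$$
A=C_sm^{1/2-s}\sqrt{\log(ed)}.
$$

The function $m(k)^{1/2-s}\sqrt{\log(ed)/k}$ is nonincreasing, is at least one at $k=1$, and obeys the inequality for $\psi$ in (S3). Step 3 uses no other properties of $\psi$, so the stated upper bound follows.

At $k=N_{\lfloor\sqrt d\rfloor}$, we have $m=\lfloor\sqrt d\rfloor$ and $d/4\le H(m)\le d\le k$. Theorem 4 gives $\varepsilon_k(\mathcal B_d^s)\asymp_s m^{-s}\sqrt{d/k}$. Dividing the two estimates proves the last assertion. ∎
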